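# One Derivative per Hop: Exact Cooperative Pursuit with Distributed Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a drone network can track a target with zero asymptotic error although the motion model is divided among the drones. We consider finite-dimensional continuous-time controllers with bounded gain. The graph is fixed, known, strongly connected and free of delay, and at least one drone measures the target pose. First, we give a control law that relays spatial derivatives of the local models. Under explicit smoothness and gain conditions, its ultimate error is bounded linearly by the measurement error and the error of the network-wide model. Second, we find the limit of all such controllers. For sums of local models from Hölder balls in dimension at least two, exact tracking is possible if and only if each model has at least as many derivatives as there are hops from its owner to the farthest drone. The same threshold holds for Matérn kernel balls, apart from the case of equality. Furthermore, for smooth models, undirected graphs and sufficiently large gain, a number of states per drone that is linear in the diameter suffices.

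*Keywords:* Cooperative control, vision-based control, Gaussian process, internal model principle.

## 1. Introduction

Learned motion models allow camera-equipped robots to follow a target without relying on feedback alone. Since Gaussian process (GP) regression is expensive on large datasets, it is attractive to divide the data among the robots (Deisenroth and Ng, 2015).

Saito et al. (2022) applied this idea to visual pursuit. Each drone fuses the predictions of its neighbors, and the pursuit error is ultimately bounded in terms of the least accurate expert. Lederer et al. (2023) fuse predictions over the whole network by dynamic consensus, and Dai et al. (2026) treat computational delays. These works also establish ultimate bounds. They leave a basic question open. If the drones together know the target motion exactly, can they track it exactly?

The internal model principle suggests a negative answer, since exact synchronization is normally obtained by placing a common model in every agent (Wieland et al., 2011; Isidori et al., 2014). Without such a model, strong diffusive coupling gives approximate synchronization (Lee and Shim, 2020). Exactness has been recovered by passing or adapting finitely many parameters (Cai et al., 2017; Shim et al., 2025), by unbounded gains (Lee et al., 2022), and by discontinuous feedback (Aldana-López et al., 2025). For a GP, the first option amounts to copying all the data to every drone. The other two give up bounded gain.

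In this paper, we show that the answer is decided by comparing the smoothness of each local model with distances in the graph. There are three contributions.

1. We give a bounded-gain law under which no drone stores the whole model, yet the ultimate error depends only on the error of that model and on measurement error (Theorem 2). It also synchronizes sufficiently smooth heterogeneous agents exactly to their averaged dynamics (Corollary 4).
2. We prove a necessary and sufficient condition for exact tracking of additive Hölder models on every strongly connected graph (Theorem 7).
3. For smooth models on undirected graphs, we reduce the controller order to a linear function of the diameter, independent of the numbers of drones and data points (Theorem 9).

Several tools are borrowed. Derivative feedforward is standard in dynamic consensus (Kia et al., 2019), and relative degree is a familiar notion in leader–follower networks (see, e.g., Zelazo and Faulwasser, 2026). The necessity proof combines a propagation estimate in the style of Lieb and Robinson (1972) with counting in the style of Kolmogorov and Tikhomirov (1959). A different obstruction to finite-dimensional regulators appears in Bin et al. (2023). The order reduction uses Newton's method for power series (Brent and Kung, 1978).

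## 2. Problem Setting

### 2.1 Target Motion and Network

We represent a target with position $p\in\mathbb R^3$ and heading $\theta$ by $x=(p,\cos\theta,\sin\theta)$. With body velocity $V^b\in\mathbb R^4$, its motion is

$$\dot x=G(x)V^b,\qquad G(x)=\operatorname{diag}\big(R(\theta),\,[-\sin\theta\ \ \cos\theta]^T\big),$$

where $R(\theta)$ is the rotation about the vertical axis. The matrix $G$ has orthonormal columns. The analysis uses only that $x\in\mathbb R^d$, so we leave $d$ arbitrary.

The drones are $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. Drone $i$ receives messages from a set $\mathcal N_i$.

**Assumption 1.** The communication graph is fixed, known and strongly connected.

Let $\operatorname{dist}(j,i)$ be the least number of hops from $j$ to $i$. The eccentricity of drone $j$ and the diameter are

$$\rho_j:=\max_i\operatorname{dist}(j,i),\qquad D:=\max_j\rho_j .$$

### 2.2 Online Data: Visual Measurements

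A drone in the visibility set $\mathcal V_v$ reconstructs the target pose from its image and obtains $y_i=x+\varepsilon_i$. For the other drones we set $y_i=0$ and $\varepsilon_i=0$.

**Assumption 2.** The set $\mathcal V_v$ is fixed and nonempty.

We write $h_i:=\min_{j\in\mathcal V_v}\operatorname{dist}(j,i)\le D$.

### 2.3 Offline Data: Divided Models

Only drone $j$ knows the function $\phi_j:\mathbb R^d\to\mathbb R^q$. A map $\Phi:\mathbb R^q\to\mathbb R^d$ is known to all. The network-wide model $f$ and its error $\delta$ are defined by

$$f(x):=\Phi\Big(\sum_{j}\phi_j(x)\Big),\qquad \dot x=f(x)+\delta(t).\tag{1}$$

The signals $\delta$ and $\varepsilon_i$ are bounded and measurable. We put $\bar\delta:=\limsup_{t\to\infty}\|\delta\|$ and $\bar\varepsilon:=\max_i\limsup_{t\to\infty}\|\varepsilon_i\|$. Two cases are of particular interest.

*Additive models.* Here $\Phi$ is the identity. The GP mean for the pooled data has this form once its weights have been computed offline, with $\phi_j$ collecting the kernel terms centered at the data of drone $j$.

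*Product of all experts.* Let $\mu_l^{(j)}$ and $\mathrm{var}_l^{(j)}$ be the posterior mean and variance of drone $j$ for the $l$-th component of $V^b$. Let $\phi_j$ list $\mu_l^{(j)}/\mathrm{var}_l^{(j)}$, $1/\mathrm{var}_l^{(j)}$ and $(\cos\theta,\sin\theta)/n$. The map $\Phi$ forms the four quotients and multiplies by $G$. If the target stays in a compact set, we may cut off $\phi_j$ and $\Phi$ away from the values that occur. For the squared exponential kernel in $x$, with positive noise variance, all their derivatives are then bounded.

For $s>0$, let $\mathcal C^s$ be the space of bounded functions with $\lceil s\rceil-1$ bounded derivatives, the last of which is Hölder with exponent $s-\lceil s\rceil+1$. For integer $s$, this means that $\nabla^{s-1}\phi$ is Lipschitz. Derivatives are measured in the operator norm of multilinear maps.

### 2.4 Control Objective

Drone $i$ has a state $z_i$, which contains its estimate $\xi_i$ of $x$, and it sends a message $m_i$:

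$$\dot z_i=F_i\big(t,z_i,y_i,(m_l)_{l\in\mathcal N_i}\big),\qquad m_i=M_i(z_i,y_i).\tag{2}$$

As in Saito et al. (2022), a message does not depend algebraically on the messages being received.

Fix model classes $\mathcal F_1,\dots,\mathcal F_n$. A *design* chooses $F_i$ and $M_i$ from the graph, $\mathcal V_v$, $\Phi$, the classes and the local model $\phi_i\in\mathcal F_i$. It must meet two requirements.

- *Finite order.* The dimensions of $z_i$ and $m_i$ are finite and do not depend on the models.
- *Bounded gain.* On every bounded set, $F_i$ and $M_i$ are bounded and Lipschitz, uniformly in $t$ and $\phi_i$.

A design is *exact* if the following holds when $\delta=0$ and $\varepsilon_i=0$. For each $R_0$ there is $R$ such that, for all models, initial states and target trajectories with $\sup_t\|x\|\le R_0$,

$$\lim_{t\to\infty}\|\xi_i-x\|=0,\qquad \limsup_{t\to\infty}\|z_i\|<R\qquad(i\in\mathcal V).\tag{3}$$

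Our goal is to decide when an exact design exists, and to bound its error when the model or the measurement is imperfect. Section 3.4 turns the estimates into drone motion.

## 3. Pursuit Control with Divided Models

### 3.1 Control Law

To pass the signal $\phi_j(x(t))$ through one integrator without lag, a drone needs its time derivative. Several hops require several time derivatives, and hence several derivatives of $x$. Those depend on the other experts, who would have to supply still higher derivatives. We break this circle by relaying *spatial* derivatives, whose rates of change involve only $\dot x$.

**Assumption 3.** $\phi_j\in\mathcal C^{\rho_j}$ for every $j$, and $\Phi$ is Lipschitz with constant $L_\Phi>0$.

For $1\le r\le\rho_j$, let $b_{j,r}>0$ be a Lipschitz constant of $\nabla^{r-1}\phi_j$. Choose $\bar v\ge\sup\|f\|$, and let $\operatorname{sat}$ be the projection onto the ball of radius $\bar v$. For $i\ne j$, let $\pi_j(i)\in\mathcal N_i$ precede $i$ on a shortest path from $j$. Set $\pi_j(j)=j$.

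Drone $j$ sends the tensors

$$J^r_{jj}:=\nabla^r\phi_j(\xi_j),\qquad 0\le r<\rho_j .$$

Drone $i\neq j$ stores and sends tensors $J^r_{ij}$ for $0\le r<\rho_j-\operatorname{dist}(j,i)$. With a gain $\kappa>0$, the proposed law is

$$\begin{aligned}
v_i&=\operatorname{sat}\Phi\Big(\sum_j J^0_{\pi_j(i)j}\Big),\\
\dot\xi_i&=v_i+\kappa(\xi_i^--\xi_i),\\
\dot J^r_{ij}&=J^{r+1}_{\pi_j(i)j}\,v_i+\kappa\big(J^r_{\pi_j(i)j}-J^r_{ij}\big).
\end{aligned}\tag{4}$$

Here $\xi_i^-=y_i$ for a visible drone. Otherwise $\xi_i^-$ is the estimate of a fixed $l\in\mathcal N_i$ with $h_l=h_i-1$. The product $J^{r+1}v_i$ inserts $v_i$ into one argument of the tensor. A predecessor always holds one more order than its successor, so every term is available.

### 3.2 Bound on Relay Error

For $r+h<\rho_j$, define

$$\Gamma_j^r(h):=\sum_{l=0}^{h}\binom hl\Big(\frac{\bar v}{\kappa}\Big)^l b_{j,r+l+1},\qquad \Lambda:=L_\Phi\sum_j\Gamma_j^0(\rho_j-1).$$

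The errors are

$$e_i:=\xi_i-x,\qquad \eta_i:=v_i-\dot x,\qquad E^r_{ij}:=J^r_{ij}-\nabla^r\phi_j(x).$$

For $0\le\lambda<\kappa$ and $T>0$, write $[u]:=\sup_{0\le t\le T}e^{\lambda t}\|u(t)\|$. Put $[\eta]:=\max_i[\eta_i]$, $[\varepsilon]:=\max_i[\varepsilon_i]$ and $c_\lambda:=(1-\lambda/\kappa)^{-2D}$.

**Lemma 1.** *Under Assumptions 1–3, let $x$ be any Lipschitz curve. Then*

$$[e_i]\le C+c_\lambda\Big([\varepsilon]+\frac{h_i+1}{\kappa}[\eta]\Big),\tag{5}$$

$$[v_i-f(x)]\le C+c_\lambda\Lambda\Big([\varepsilon]+\frac{2D}{\kappa}[\eta]\Big),\tag{6}$$

*where $C$ does not depend on $T$. Both bounds also hold with $C=0$ and $c_\lambda=1$ when $[u]$ denotes $\limsup_{t\to\infty}\|u\|$. All $E^r_{ij}$ are bounded, and they tend to zero if all $\eta_i$ and $\varepsilon_i$ do.*

*Proof.* Write $i'=\pi_j(i)$ and $e_i^-=\xi_i^--x$. From (4),

$$\begin{aligned}
\dot e_i&=-\kappa e_i+\kappa e_i^-+\eta_i,\\
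\dot E^r_{ij}&=-\kappa E^r_{ij}+\kappa E^r_{i'j}+E^{r+1}_{i'j}v_i+\nabla^{r+1}\phi_j(x)\,\eta_i\qquad(i\neq j).
\end{aligned}$$

Also $\|E^r_{jj}\|\le b_{j,r+1}\|e_j\|$. Since $v_i$, $\eta_i$ and $\varepsilon_i$ are bounded, induction along the paths shows that all errors are bounded.

Consider the upper limits first. An equation $\dot u=-\kappa u+g$ gives $[u]\le[g]/\kappa$. Hence $[e_i]\le[e_i^-]+[\eta]/\kappa$, which proves (5). We claim that, for $h=\operatorname{dist}(j,i)$,

$$[E^r_{ij}]\le\Gamma^r_j(h)\Big([\varepsilon]+\frac{D+1+h}{\kappa}[\eta]\Big).\tag{7}$$

For $h=0$ this follows from (5). For $h\ge1$, the error equation gives

$$[E^r_{ij}]\le[E^r_{i'j}]+\frac{\bar v}{\kappa}[E^{r+1}_{i'j}]+\frac{b_{j,r+1}}{\kappa}[\eta].$$

Pascal's rule gives $\Gamma_j^r(h)=\Gamma_j^r(h-1)+(\bar v/\kappa)\Gamma_j^{r+1}(h-1)$. Since also $b_{j,r+1}\le\Gamma_j^r(h)$, the claim follows by induction. It implies the last assertion of the lemma.

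The map $\operatorname{sat}$ is nonexpansive and fixes $f(x)$. Thus

$$\|v_i-f(x)\|\le L_\Phi\sum_j\|E^0_{\pi_j(i)j}\|.$$

Drone $\pi_j(i)$ is at most $\rho_j-1\le D-1$ hops from $j$, and $\Gamma_j^0$ is nondecreasing. So (7) gives (6).

For the weighted supremum, the basic estimate is $[u]\le\|u(0)\|+[g]/(\kappa-\lambda)$. Each step above therefore acquires an additive constant and a factor $\kappa/(\kappa-\lambda)$. A chain of steps has length at most $(D+1)+(D-1)=2D$, which gives the factor $c_\lambda$. ∎

### 3.3 Stability Analysis

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that*

$$\kappa>2D\Lambda.\tag{8}$$

*Then, from every initial state, the law (4) satisfies*

$$\limsup_{t\to\infty}\|v_i-\dot x\|\le\bar\eta:=\frac{\bar\delta+\Lambda\bar\varepsilon}{1-2D\Lambda/\kappa},\qquad
\limsup_{t\to\infty}\|\xi_i-x\|\le\bar\varepsilon+\frac{h_i+1}{\kappa}\,\bar\eta.\tag{9}$$

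*If $\delta=0$ and all $\varepsilon_i=0$, both errors converge to zero exponentially.*

*Proof.* We have $\eta_i=v_i-f(x)-\delta$. For upper limits, (6) gives

$$[\eta]\le\bar\delta+\Lambda\bar\varepsilon+(2D\Lambda/\kappa)[\eta].$$

Since $[\eta]$ is finite, this and (5) prove (9).

Now let $\delta=0$ and $\varepsilon_i=0$. By (8), some $\lambda>0$ satisfies $2Dc_\lambda\Lambda/\kappa<1$. The weighted form of (6) then bounds $[\eta]$ independently of $T$, and (5) does the same for $[e_i]$. ∎

The constant $\Lambda$ is nonincreasing in $\kappa$, so (8) holds for all large gains.

Without measurement error, the second bound in (9) is $(h_i+1)\bar\delta/(\kappa-2D\Lambda)$. For comparison, suppose that every drone holds $f$ and uses $v_i=f(\xi_i)$ in the same observer. For $f=0$ and constant $\delta$, its error tends to $(h_i+1)\bar\delta/\kappa$. Dividing the model thus costs nothing to leading order in $1/\kappa$.

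For the product of all experts, consider the event that $|V_l^b-\mu_l^{(j)}|\le\beta\sigma_{lj}$ along the trajectory for all $l$ and $j$, where $\sigma_{lj}^2=\mathrm{var}_l^{(j)}$. This is the type of confidence event used by Saito et al. (2022), following Srinivas et al. (2012). By the Cauchy–Schwarz inequality, the fused error in component $l$ is at most

$$\beta\,\frac{\sum_j\sigma_{lj}^{-1}}{\sum_j\sigma_{lj}^{-2}}\le\beta\sqrt n\,\min_j\sigma_{lj}.$$

On this event, $\bar\delta$ is controlled by the *best* expert at each point of the trajectory, wherever that expert is located in the network.

For the squared exponential kernel, a gain linear in the diameter suffices.

**Corollary 3.** *Let $f=\sum_j\phi_j$. Suppose that the components of $\phi_j$ lie in the reproducing kernel Hilbert space (RKHS) of $\exp(-\|x-x'\|^2/2\ell^2)$, and that their squared norms sum to at most $B_j^2$, where $B_j>0$. Put $\bar v=B:=\sum_jB_j$. Then (8) holds whenever $\kappa\ge4DB/\ell$.*

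*Proof.* Let $\omega\sim\mathcal N(0,\ell^{-2}I)$. For unit vectors $u_1,\dots,u_r$, the functional $\phi\mapsto\nabla^r\phi(x)[u_1,\dots,u_r]$ has squared norm $\mathbb E\prod_l(\omega^Tu_l)^2$. By Hölder's inequality, this is at most $(2r-1)!!\,\ell^{-2r}\le(r!)^2\ell^{-2r}$. Hence $\|f\|\le B$, and we may take $b_{j,r}=B_jr!/\ell^r$. Using $\binom{\rho_j-1}{l}\le D^l/l!$, we obtain

$$\Lambda\le\frac B\ell\sum_{l\ge0}(l+1)\Big(\frac{DB}{\kappa\ell}\Big)^l\le\frac{16B}{9\ell}.$$

Thus $2D\Lambda<4DB/\ell$. ∎

The law also works without a target.

**Corollary 4.** *Under Assumptions 1 and 3, run (4) with $\mathcal V_v=\{1\}$, $y_1=\xi_1$ and $\kappa>8D\Lambda$. From every initial state, all $\xi_i$ converge exponentially to a common solution of $\dot x=f(x)$.*

*Proof.* Apply Lemma 1 with $x=\xi_1$, $\varepsilon=0$ and $\lambda=2\Lambda$. Bernoulli's inequality gives $c_\lambda\le(1-4D\Lambda/\kappa)^{-1}<2$. Since $\eta_i=v_i-v_1$, (6) gives

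$$[\eta]\le2C+c_\lambda(4D\Lambda/\kappa)[\eta],$$

and the coefficient on the right is less than one. Therefore $\xi_i-\xi_1$ and $\dot\xi_1-f(\xi_1)$ are $O(e^{-2\Lambda t})$.

Let $x^T$ solve $\dot x=f(x)$ with $x^T(T)=\xi_1(T)$. The field $f$ is $\Lambda$-Lipschitz, so Gronwall's inequality in reverse time gives

$$\|x^T(t)-\xi_1(t)\|\le C'\int_t^Te^{\Lambda(u-t)}e^{-2\Lambda u}\,du\le\frac{C'}{\Lambda}e^{-2\Lambda t}\qquad(t\le T).$$

A convergent subsequence of $x^T(0)$ as $T\to\infty$ yields the required solution. ∎

In particular, consider agents $\dot\xi_i=f_i(\xi_i)+u_i$, each of which knows only its own field $f_i\in\mathcal C^{\rho_i}$. Take $\phi_i=f_i/n$ and choose $u_i$ to realize (4). The agents then converge to an exact solution of the blended dynamics $\dot x=\frac1n\sum_if_i(x)$, which need not be stable. The coupling uses routing information and is not diffusive, so this does not contradict Wieland et al. (2011).

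### 3.4 Motion of the Drones

A constant desired relative pose defines a reference $S_ix+o_i$, affine in $x$, for the pose vector $x_i$ of drone $i$. Let $\dot x_i$ be the orthogonal projection of

$$S_iv_i+k_c(S_i\xi_i+o_i-x_i)$$

onto the tangent space of poses at $x_i$. With $w_i:=S_i(\eta_i+k_ce_i)$, the position error $\tilde p$ and heading error $\vartheta$ satisfy

$$\dot{\tilde p}=-k_c\tilde p+O(\|w_i\|),\qquad
\dot\vartheta=-k_c\sin\vartheta-\dot\theta(1-\cos\vartheta)+O(\|w_i\|).$$

Suppose that $k_c>\sup|\dot\theta|$, and that $|\vartheta|<\pi/2$ throughout, as Saito et al. (2022) assume. Then $1-\cos\vartheta\le|\sin\vartheta|$ and $|\sin\vartheta|\ge2|\vartheta|/\pi$. Both control errors are therefore ultimately bounded by a multiple of $\limsup\|w_i\|$, and they tend to zero in the exact case.

## 4. Smoothness Threshold

The law (4) spends one derivative at each hop. We now show that no design can spend less, whatever its order and gain. We first construct many models whose trajectories separate quickly.

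**Lemma 5.** *Let $f_*$ be a smooth field with a nonconstant periodic solution $\gamma$, and let $0<s<a$. For small $w>0$, put $N=\lceil(\log w)^2\rceil$. There are fields $f_\sigma$, $\sigma\in\{0,1\}^N$, with solutions $x_\sigma$ of the same period as $\gamma$, such that:*

*(a) $f_\sigma-f_*$ has norm $O(Nw^{a-s})$ in $\mathcal C^s$ and in the Sobolev space $H^{s+d/2}(\mathbb R^d)$;*

*(b) $\sup_t\|x_\sigma-\gamma\|\le1$;*

*(c) if $\sigma\ne\sigma'$, then $\|x_\sigma(t)-x_{\sigma'}(t)\|=w^{a+1}$ for some $t\in[0,Nw]$.*

*Proof.* Since $\dot\gamma(0)\neq0$, there is $c>0$ with $\|\gamma(t)-\gamma(t')\|\ge3c|t-t'|$ for $t,t'$ near zero. Choose a unit vector $u_0$ and a smooth $\chi$ supported in the ball of radius $c$, with $\chi(0)=1$. Define

$$\Theta_\sigma(y):=y+w^{a+1}\sum_{l=1}^N\sigma_l\,\chi\Big(\frac{y-\gamma(lw)}{w}\Big)u_0 .$$

For small $w$, the supports lie in disjoint balls and $\|\nabla\Theta_\sigma-I\|=O(w^a)$. Thus $\Theta_\sigma$ is a diffeomorphism that maps each ball onto itself. Set

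$$f_\sigma:=(\nabla\Theta_\sigma\,f_*)\circ\Theta_\sigma^{-1},\qquad x_\sigma:=\Theta_\sigma\circ\gamma .$$

Then $\dot x_\sigma=f_\sigma(x_\sigma)$ and (b) holds. If $\sigma_l\neq\sigma'_l$, then (c) holds at $t=lw$.

On a ball with $\sigma_l=1$, use the variable $\zeta=(y-\gamma(lw))/w$. The diffeomorphism becomes $\zeta\mapsto\zeta+w^a\chi(\zeta)u_0$, and each $\zeta$-derivative of $f_*$ is bounded uniformly in $w$ and $l$. Hence $f_\sigma-f_*=w^ag_l(\zeta)$ there, where $g_l$ is supported in a fixed ball and is uniformly bounded in every $C^r$ norm. By scaling, this term has norm $O(w^{a-s})$ in both spaces in (a). The difference vanishes elsewhere, so summing over $l$ proves (a). ∎

Next we bound how fast a difference between models can reach a distant drone.

**Lemma 6.** *Fix a design, a number $R$, and drones $j,p$ with $\operatorname{dist}(j,p)=\rho\ge1$. Consider two runs without measurement error that have the same $\phi_i$ for all $i\ne j$. Suppose that:*

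- *on $[T,T+1]$, both runs satisfy $\|z_i\|,\|x\|,\|\dot x\|\le R$ and $\|\xi_p-x\|\le\epsilon$;*
- *at time $T$, their vectors $(z_1,\dots,z_n,m_j)$ differ by at most $\epsilon$.*

*Then the two target trajectories satisfy*

$$\|x(T+t)-x'(T+t)\|\le C(\epsilon+t^{\rho+1}),\qquad0\le t\le1,$$

*where $C$ depends only on the design and $R$.*

*Proof.* Evaluate all signals at time $T+t$. Put $\Delta_i=\|z_i-z_i'\|$ for $i\ne j$, and $\Delta_j=\|m_j-m_j'\|$. Define

$$U_r(t):=\max\{\Delta_i:\operatorname{dist}(i,p)\le r\}.$$

By bounded gain, all states and messages are Lipschitz in time with a uniform constant. Therefore $U_\rho(t)\le\epsilon+Ct$. The tracking hypothesis gives

$$\|x-x'\|\le2\epsilon+U_0.\tag{10}$$

Let $r<\rho$ and $\operatorname{dist}(i,p)\le r$. Then $i\ne j$, so $F_i$ is the same map in both runs. Each $l\in\mathcal N_i$ is within $r+1$ hops of $p$. Its messages differ by at most $C(\epsilon+U_{r+1})$. This holds by definition if $l=j$, and by (10) and the Lipschitz property of $M_l$ otherwise. By (10), the measurements satisfy the same bound. Integrating (2) gives

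$$U_r(t)\le\epsilon+C\int_0^t\big(\epsilon+U_{r+1}(u)\big)\,du .$$

After $\rho$ iterations, $U_0(t)\le C(\epsilon+t^{\rho+1})$. Now apply (10). ∎

The RKHS of a Matérn kernel with smoothness $\nu$ is $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm (Wendland, 2005, Chapter 10). Using the two lemmas, we obtain the main theorem. All balls below are centered at zero and have positive radius.

**Theorem 7.** *Suppose that Assumptions 1 and 2 hold, that $d\ge2$, and that $f=\sum_j\phi_j$.*

*(i) Let each $\mathcal F_j$ be a ball of $\mathcal C^{s_j}$. An exact design exists if and only if*

$$s_j\ge\rho_j\quad\text{for every }j\in\mathcal V .$$

*(ii) Let each $\mathcal F_j$ be a ball of vector fields in the Matérn RKHS with smoothness $\nu_j$. An exact design exists if $\nu_j>\rho_j$ for every $j$. None exists if $\nu_j<\rho_j$ for some $j$.*

*The nonexistence statements hold even when every drone sees the target.*

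*Proof.* *Sufficiency.* Each class is bounded in $\mathcal C^{\rho_j}$. In case (ii), this follows from the Sobolev embedding theorem. We can therefore choose $\bar v$, $b_{j,r}$ and a gain satisfying (8) from the classes alone. The law (4) is then a design, and Theorem 2 and Lemma 1 give (3).

*Necessity.* Write $s$ for $s_j$ or $\nu_j$. Suppose that $s<\rho:=\rho_j$ and that an exact design exists. Choose $p$ with $\operatorname{dist}(j,p)=\rho$, and choose $a\in(s,\rho)$.

Let $f_*$ be a smooth, compactly supported field that rotates a circle. Scale it so that it lies in the interior of $\mathcal F_j$. Take the fields of Lemma 5 and set $\phi_j=f_\sigma$, with $\phi_i=0$ for $i\ne j$. By (a), these models are admissible for small $w$. Run the design with the target $x_\sigma$.

Put $\epsilon=w^{\rho+1}$. By (b) and exactness, all $2^N$ runs eventually satisfy the first hypothesis of Lemma 6, with $R$ independent of $w$. Choose a multiple $T$ of the period after which all of them do.

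At time $T$, the vectors $(z_1,\dots,z_n,m_j)$ lie in a fixed bounded set of some fixed dimension $m$. This set can be covered by $(C/\epsilon)^m$ cells of diameter $\epsilon$. That number is polynomial in $1/w$, so it is smaller than $2^N$ for small $w$. Two distinct runs therefore lie in the same cell. Property (c), periodicity and Lemma 6 give

$$w^{a+1}\le C\big(1+N^{\rho+1}\big)w^{\rho+1}.$$

Since $a<\rho$, this fails as $w\to0$. ∎

Thus a Matérn-$3/2$ model can be delivered exactly over one hop, and a Matérn-$5/2$ model over two. Squared exponential models can be delivered over any number of hops.

The obstruction also applies to rigid bodies, because $f_*$ and $u_0$ may be chosen to move only the position. The perturbations are supported in an arbitrarily small set, so they fit inside the expert region of a single drone.

## 5. Control Law of Linear Order

### 5.1 Control Law

In (4), a drone may store up to $nq\binom{D+d}{d}$ distinct tensor entries. With additional smoothness, far fewer suffice. If an expert knows the Taylor polynomial of the trajectory to degree $k$, then its values and Jacobians along that polynomial determine its contribution to degree $2k+1$. This doubling makes up for the orders lost on a round trip through the network.

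Let the graph be undirected. We use one visible drone, labeled $1$, as the root of a shortest-path tree, so that now $h_i=\operatorname{dist}(1,i)$. Let $\mathrm{ch}(i)$ be the children of $i$, and let $\Psi_i$ be the sum of the $\phi_j$ over the subtree rooted at $i$.

Write $L_f$ for differentiation along $f$, and $[\tau^r]$ for the $r$-th Taylor coefficient at $\tau=0$. Put $k_i:=3D-h_i$ and define the following functions of $x$:

$$a_r:=\frac{L_f^rx}{r!},\qquad p_i(\tau):=\sum_{r=0}^{k_i}a_r\tau^r,$$

$$c_{i,r}:=[\tau^r]\Psi_i(p_i(\tau)),\qquad A_{i,r}:=[\tau^r]\nabla\Psi_i(p_i(\tau)).$$

We set $A_{i,r}=0$ for $r<0$. Drone $i$ stores estimates of

$$a_r\ \ (0\le r\le k_i),\qquad c_{i,r}\ \ (0\le r\le3D+h_i),\qquad A_{i,r}\ \ (0\le r<2h_i).\tag{11}$$

Its estimates of $a_0$ and $a_1$ serve as $\xi_i$ and $v_i$. Denote the functions in (11), over all drones, by $\psi_\alpha(x)$. We call a formula *local* to a drone if it uses only $\Phi$, that drone's model, and the entries of that drone and its tree neighbors.

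**Lemma 8.** *Let $\Phi$ and all $\phi_j$ be smooth. The entries can be ordered so that $\psi_1=x$ belongs to drone $1$ and*

$$\psi_\alpha=P_\alpha(\psi_1,\dots,\psi_{\alpha-1})\quad(\alpha>1),\qquad L_f\psi_\alpha=Q_\alpha(\psi),$$

*where $P_\alpha$ and $Q_\alpha$ are smooth and local to the owner of entry $\alpha$.*

*Proof.* If $j$ is a child of $i$, then $p_i=p_j+a_{k_i}\tau^{k_i}$. Taylor's formula gives

$$\Psi_j(p_i)=\Psi_j(p_j)+\nabla\Psi_j(p_j)a_{k_i}\tau^{k_i}+O(\tau^{2k_i}),\qquad
\nabla\Psi_j(p_i)=\nabla\Psi_j(p_j)+O(\tau^{k_i}).$$

A drone with a child has $h_i\le D-1$. Hence $3D+h_i+1<2k_i$ and $2h_i<k_i$, and we obtain

$$c_{i,r}=[\tau^r]\phi_i(p_i)+\sum_{j\in\mathrm{ch}(i)}\big(c_{j,r}+A_{j,r-k_i}a_{k_i}\big),\qquad r\le3D+h_i+1,\tag{12}$$

$$A_{i,r}=[\tau^r]\nabla\phi_i(p_i)+\sum_{j\in\mathrm{ch}(i)}A_{j,r},\qquad r\le2h_i.\tag{13}$$

For leaves, these identities hold by definition. All entries on the right appear in (11), because $h_j=h_i+1$ and $r-k_i\le2h_i+1<2h_j$. Each formula reaches one order beyond what drone $i$ stores.

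The polynomial $p_1$ agrees with the solution of $\dot x=f(x)$ to degree $3D$. Therefore

$$(r+1)a_{r+1}=[\tau^r]\,\Phi\Big(\sum_{l\le r}c_{1,l}\tau^l\Big),\qquad r\le3D.\tag{14}$$

To define $P$, use (14) for the coefficients $a_r$, $r\geq1$, of the root. Every other drone copies $a_r$ from its parent. Use (12) and (13) for the remaining entries.

Order the entries by increasing $r$. For each $r$, list the copies of $a_r$ from the root outward, then the $A_{i,r}$ from the leaves inward, and then the $c_{i,r}$ from the leaves inward. The coefficients $[\tau^r]\phi_i(p_i)$ and $[\tau^r]\nabla\phi_i(p_i)$ involve only $a_0,\dots,a_r$. The term with $a_{k_i}$ in (12) occurs only when $r\ge k_i$. Thus each $P_\alpha$ uses only earlier entries.

To define $Q$, note that $L_fp_i=\partial_\tau p_i+(k_i+1)a_{k_i+1}\tau^{k_i}$. For the stored entries, the chain rule gives

$$\begin{aligned}
L_fa_r&=(r+1)a_{r+1},\\
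L_fc_{i,r}&=(r+1)c_{i,r+1}+(k_i+1)A_{i,r-k_i}\,a_{k_i+1},\\
L_fA_{i,r}&=(r+1)A_{i,r+1}.
\end{aligned}$$

The last line uses $r<2h_i\le k_i$. Only three quantities on the right are not stored by drone $i$. It obtains $c_{i,3D+h_i+1}$ from (12) and $A_{i,2h_i}$ from (13). It obtains $a_{k_i+1}$ from its parent or, at the root, from (14). ∎

Suppose now that the $\phi_j$ and all their derivatives are bounded. Then every entry other than a copy of $a_0$ is a bounded function of $x$. We saturate the corresponding arguments of $P_\alpha$ and $Q_\alpha$ outside a ball containing these values. This preserves Lemma 8 and makes both maps globally Lipschitz, since $a_0$ enters only through copying and through the $\phi_i$ and their derivatives. With $P_1:=y_1$, the control law is

$$\dot z_\alpha=Q_\alpha(z)+\kappa\big(P_\alpha(z)-z_\alpha\big).\tag{15}$$

### 5.2 Stability Analysis

**Theorem 9.** *Suppose that Assumptions 1 and 2 hold and that the graph is undirected. Let $\Phi$ be smooth, and let each $\phi_j$ be bounded with bounded derivatives of all orders. Then (15) has at most $11qdD$ states per drone. There are constants $\kappa_0$ and $C$ such that, for every $\kappa\ge\kappa_0$ and every initial state,*

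$$\limsup_{t\to\infty}\big(\|\xi_i-x\|+\|v_i-f(x)\|\big)\le C\big(\bar\varepsilon+\bar\delta/\kappa\big).$$

*If $\delta=0$ and $\varepsilon_1=0$, these errors converge to zero exponentially.*

*Proof.* By (11), the number of states is at most $d(3D+1)+q(4D+1)+2qdD\le11qdD$.

Let $K$ be the total number of entries. Let $L\ge1$ be a common Lipschitz constant of the $P_\alpha$ and $Q_\alpha$, with respect to the maximum of the norms of the entries. Put

$$\tilde z_\alpha:=z_\alpha-\psi_\alpha(x),\qquad W:=\max_\alpha\,(4L)^{-\alpha}\|\tilde z_\alpha\| .$$

By (1), (15) and Lemma 8,

$$\dot{\tilde z}_\alpha=-\kappa\tilde z_\alpha+\kappa\big(P_\alpha(z)-P_\alpha(\psi)\big)+\big(Q_\alpha(z)-Q_\alpha(\psi)\big)-\nabla\psi_\alpha(x)\,\delta .$$

For $\alpha=1$, the difference of the $P$ terms is to be read as $\varepsilon_1$. For $\alpha>1$, it involves only earlier entries, so its weighted norm is at most $W/4$. The weighted difference of the $Q$ terms is at most $L(4L)^KW$. This is at most $\kappa W/4$ when $\kappa\ge\kappa_0:=(4L)^{K+1}$. The gradients $\nabla\psi_\alpha$ are bounded. Hence, almost everywhere,

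$$\dot W\le-\frac\kappa2W+\kappa\|\varepsilon_1\|+C\|\delta\| .$$

Both conclusions follow by integration. ∎

## 6. Conclusion

We have shown that exact cooperative tracking with bounded gain does not require any drone to hold the motion model. For additive Hölder models in dimension at least two, it is possible precisely when the smoothness of each local model is at least the eccentricity of its owner. With imperfect models, the ultimate error is governed by the error of the network-wide model along the trajectory. For smooth models on undirected graphs, an order linear in the diameter suffices.

The results assume a fixed, known graph and continuous communication without delay, and the laws have not been tested in simulation or on hardware. The impossibility theorem is a worst-case statement over a ball of models. It does not apply when the data size is bounded in advance and the drones can copy all the data. The gain threshold of Theorem 9 is conservative. The minimal controller order and the Matérn case $\nu_j=\rho_j$ remain open.
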